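# Optimal μ-Distributions for the Hypervolume Indicator on Linear Bi-Objective Fronts: A Proof With a Single Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal μ-distribution is a set of μ points on a Pareto front with the largest possible hypervolume. For linear bi-objective fronts, Brockhoff showed that this set is unique and gave a formula for it. The formula holds for all μ ≥ 2 and all reference points that allow a positive hypervolume. The original proof builds on a first-order optimality condition and then works through several regions for the reference point. We give a short geometric proof of the full theorem that uses no derivatives, no case distinction, and no earlier result on the hypervolume. We cut the objective space along one line parallel to the front. Below the cut, every point of the front dominates a triangle of the same area, which yields an upper bound on the hypervolume. For a suitable cut, the bound is attained exactly when the hypotenuses of the μ triangles tile it.

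**Keywords:** multiobjective optimization, hypervolume indicator, optimal μ-distributions, reference point, theory

## 1 Introduction

The hypervolume indicator [12] measures how much of the objective space a set of solutions dominates, up to a reference point. It is used to assess the output of evolutionary multiobjective algorithms and to drive the selection in algorithms such as the SMS-EMOA [3]. With a population of size μ, the best that such an algorithm can return is a set of μ points of maximal hypervolume, an *optimal μ-distribution* [1].

These sets are rarely known exactly. The main exception is the linear front in two objectives, for which Brockhoff [4, Theorem 3] determined them for all μ ≥ 2 and all reference points that allow a positive hypervolume. The optimal points are equally spaced, and that much was known earlier [1, 2, 6]. The difficulty lies at the ends of the front. Depending on the reference point, neither, one, or both of the extreme points belong to the optimum, and the proof in [4] treats these situations in turn.

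This paper proves the same theorem with one argument for all situations. A line parallel to the front splits the dominated region into two parts, each with an obvious upper bound on its area. We place the line so that exactly one set attains both bounds. Existence, optimality, and uniqueness then follow together.

Sec. 2 fixes the notation, Sec. 3 states the problem, and Sec. 4 compares the argument with earlier ones. The theorem and its complete proof are in Sec. 5, and Sec. 6 notes some consequences.

## 2 Preliminaries

Both objectives are minimized. A vector $p\in\mathbb R^2$ *weakly dominates* $z\in\mathbb R^2$, written $p\preceq z$, if $p_1\le z_1$ and $p_2\le z_2$. For a finite set $A\subset\mathbb R^2$ and a reference point $r=(r_1,r_2)$, the dominated region and the *hypervolume indicator* are

$$D(A)=\{z\in\mathbb R^2 \mid p\preceq z\preceq r \text{ for some } p\in A\},\qquad I_H(A,r)=\lambda(D(A)),$$

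where $\lambda$ denotes area. As a finite union of closed boxes, $D(A)$ is closed.

Up to a translation, a linear Pareto front is a segment

$$P=\{(x,f(x))\mid 0\le x\le x_{\max}\},\qquad f(x)=\alpha x+\beta,$$

with $\alpha<0$, $\beta>0$, and $x_{\max}=-\beta/\alpha$. Its *left extreme* is $(0,\beta)$ and its *right extreme* is $(x_{\max},0)$. We regard $f$ and $f^{-1}$ as functions on all of $\mathbb R$.

## 3 Problem Statement

We want to maximize $I_H(A,r)$ over the sets $A\subset P$ of at most μ points. A maximizer is an optimal μ-distribution, and we describe it by the $x$-values of its points in increasing order.

The reference point is assumed to satisfy

$$r_1>0,\qquad r_2>0,\qquad r_2>f(r_1). \tag{1}$$

These are exactly the reference points admitted in [4, Theorem 3]. The first two inequalities appear in that statement, and the third is the restriction made in footnote 3 of [4]. None of them can be dropped. A point $(x,f(x))\in P$ dominates a positive area only if $x<r_1$ and $f(x)<r_2$, and these inequalities imply (1). So if (1) fails, all sets have hypervolume zero.

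## 4 Overview of Earlier Proofs and the New One

Emmerich, Deutz, and Beume [6] and Beume et al. [2] proved equal spacing for fronts of slope $-1$ when both extremes are prescribed. Auger et al. [1] proved an existence theorem and a first-order necessary condition for general fronts. From these they obtained the optimum on linear fronts for reference points that are close to the front or sufficiently far from it.

The only proof of the full statement that we know of is Brockhoff's [4]. It divides the reference points into nine regions and starts from the formula of [1] for the first of them. One theorem then accounts for the constraint at the right extreme, and a second for the constraint at the left extreme. A third determines how the two constraints interact.

Friedrich, Neumann, and Thyssen [8] and Shang et al. [10] use the optimum on linear fronts as a tool, quoting it from [1] and [4] respectively. Emmerich [5, Proposition 7.1] recently gave a short derivation from the first-order equations. It treats the case where the reference point is the nadir point, so that neither constraint is active.

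Two earlier geometric observations are close to our argument. First, the hypervolume can be evaluated by subtracting the undominated triangles between the front and the dominated region, as Shang et al. [10, Eq. (8)] do for equally spaced sets. For arbitrary sets, this leads to a sum of squared gaps, which must still be minimized subject to the constraints at both ends. Second, Ishibuchi et al. [9] choose the reference point so that all points of a uniform set have the same exclusive contribution. In two normalized objectives these contributions are congruent squares (see also [10, Fig. 3]), and for that reference point our triangles are their lower halves.

The step that we have not found in earlier work is to bound the hypervolume of *every* set by *dominated* triangles below a fixed line. Their area does not depend on where the points lie, so no function remains to be optimized. There is also no need to discard points that fail to dominate the reference point, or to decide which constraints are active.

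## 5 General Result and Its Proof

**Theorem 1 (Brockhoff [4, Theorem 3]).** *Let $\mu\ge2$ be an integer, let $P$ be a linear front as in Sec. 2, and let $r$ satisfy (1). Then there is exactly one optimal μ-distribution. It is given by*

$$x_i^\mu=f^{-1}(F_l)+\frac{i}{\mu+1}\bigl(F_r-f^{-1}(F_l)\bigr),\qquad 1\le i\le\mu, \tag{2}$$

*where*

$$F_l=\min\Bigl\{r_2,\ \frac{\mu+1}{\mu}\beta-\frac{f(r_1)}{\mu},\ \frac{\mu}{\mu-1}\beta\Bigr\},$$

$$F_r=\min\Bigl\{r_1,\ \frac{\mu+1}{\mu}x_{\max}-\frac{f^{-1}(r_2)}{\mu},\ \frac{\mu}{\mu-1}x_{\max}\Bigr\}.$$

*Proof.* Dividing the two objectives by $x_{\max}$ and $\beta$ preserves dominance, multiplies all areas by one constant, and divides both sides of (2) by $x_{\max}$. We may therefore assume $f(x)=1-x$, so that $r_1+r_2>1$. For every $A\subset P$, the region $D(A)$ lies in the box $B=[0,r_1]\times[0,r_2]$.

*The cut.* Let $L$ be the line $z_1+z_2=1+d$, where

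$$d=\min\Bigl\{\frac{r_1+r_2-1}{\mu+1},\ \frac{r_1}{\mu},\ \frac{r_2}{\mu},\ \frac1{\mu-1}\Bigr\}>0. \tag{3}$$

We identify the points of $L$ with their first coordinates. The cut $C=B\cap L$ is then the interval $[a,b]$ with $a=\max\{0,1+d-r_2\}$ and $b=\min\{r_1,1+d\}$. Its length is

$$b-a=\min\{r_1+r_2-1-d,\ r_1,\ r_2,\ 1+d\}=\mu d, \tag{4}$$

because (3) says precisely that each of these four entries is at least $\mu d$ and that one of them equals $\mu d$.

*The upper bound.* On and below $L$, a point $(x,1-x)\in P$ weakly dominates exactly the triangle with vertices

$$(x,\,1-x),\qquad (x,\,1-x+d),\qquad (x+d,\,1-x).$$

This triangle has area $d^2/2$, and its hypotenuse is the interval $[x,x+d]$ of $L$. Let $B^+$ be the part of $B$ on and above $L$. For any set $A\subset P$ of at most μ points, $D(A)$ is covered by at most μ such triangles together with $B^+$. Hence

$$I_H(A,r)\le \mu\,\frac{d^2}{2}+\lambda(B^+). \tag{5}$$

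*The bound is attained.* Put $x_i=a+(i-1)d$ for $1\le i\le\mu$. By (4), the intervals $[x_i,x_i+d]$ tile $C$. Since $0\le a\le x_i\le b-d\le1$, the points $(x_i,1-x_i)$ form a subset $A^*$ of $P$. Their triangles lie in $B$, as their hypotenuses do, and have disjoint interiors. Moreover, every $z\in B^+$ is weakly dominated by a point of $C$, namely the point where the segment from the origin to $z$ meets $L$. That point lies on a hypotenuse and is thus weakly dominated by a point of $A^*$. So $D(A^*)$ consists of the μ triangles and all of $B^+$, and $A^*$ attains (5).

*Uniqueness.* If $A$ attains (5), then $D(A)$ contains $B^+$ up to a set of area zero. The convex polygon $B^+$ has nonempty interior, since it contains the segment $C$ and the point $r$, which lies strictly above $L$ by (4). As $D(A)$ is closed, it therefore contains all of $B^+$, and in particular $C$. Thus the hypotenuses belonging to $A$, at most μ intervals of length $d$, cover an interval of length $\mu d$. They can neither overlap nor protrude, so they are the intervals $[x_i,x_i+d]$. Hence $A=A^*$.

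*The formula.* It remains to write $x_i$ in the form (2). With $u=1+r_2/\mu$ and $v=\mu/(\mu-1)$, we have $F_r=\min\{r_1,u,v\}$, and (3) reads

$$1+d=\min\Bigl\{\frac{r_1+\mu u}{\mu+1},\ \frac{r_1+(\mu-1)v}{\mu},\ u,\ v\Bigr\}. \tag{6}$$

The first two entries are weighted means of $r_1,u,v$, so they are at least $F_r$. It follows that $F_r=\min\{r_1,1+d\}=b$. Exchanging $r_1$ and $r_2$ leaves $d$ unchanged and gives $F_l=\min\{r_2,1+d\}=1+d-a$. Hence $f^{-1}(F_l)=a-d$, and $F_r-f^{-1}(F_l)=(\mu+1)d$ by (4). The right-hand side of (2) is therefore $a-d+id=x_i$. □

For example, take $f(x)=1-x$, $\mu=2$, and $r=(3,1)$. Then $d=1/2$, and the cut $[1/2,3/2]$ is tiled by $[1/2,1]$ and $[1,3/2]$. The optimal $x$-values are the left endpoints $1/2$ and $1$. The two triangles have total area $1/4$ and $\lambda(B^+)=2$, so the optimal hypervolume is $9/4$.

The proof also explains the constants in the theorem: $F_r$ and $F_l$ are the largest values that the first and the second objective take on the cut.

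## 6 Consequences of the Proof

The thresholds for including the extremes, which were found in [4], can be read off from the cut.

**Corollary 1.** *Under the assumptions of Theorem 1, the optimal μ-distribution contains the right extreme if and only if*

$$\frac{r_1}{x_{\max}}\ge\min\Bigl\{1+\frac{r_2}{\mu\beta},\ \frac{\mu}{\mu-1}\Bigr\}.$$

*The condition for the left extreme is obtained by exchanging $r_1/x_{\max}$ and $r_2/\beta$. Both extremes are included if and only if $r_1\ge\frac{\mu}{\mu-1}x_{\max}$ and $r_2\ge\frac{\mu}{\mu-1}\beta$.*

*Proof.* Normalize as before. The last value $x_\mu=b-d$ equals $1$ exactly when $r_1\ge1+d$. By (6), this holds exactly when $r_1\ge u$ or $r_1\ge v$. Symmetrically, $x_1=a$ equals $0$ exactly when $r_2\ge1+d$, which gives the condition for the left extreme. In particular, $r_1,r_2\ge v$ ensures both extremes. Conversely, if both are included, then $(\mu-1)d=1$, and so $r_1,r_2\ge1+d=v$. □

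The factor $\mu/(\mu-1)$ agrees with the proof of Theorem 3 in [4]. The factor $(\mu+1)/\mu$ in the remark following that proof appears to be a misprint.

The argument also allows dominated solutions as candidates. A point outside $P$ that is weakly dominated by a point of $P$ has a strictly smaller, possibly empty, triangle below $L$. Inequality (5) is then strict. For linear fronts, we thus recover Fleischer's observation [7] that such points do not occur in an optimum.

Finally, the triangles are translates of each other along the front. They therefore keep equal measure if area is weighted by a density $\varphi(z_2-f(z_1))$ with $\varphi$ positive and continuous. Such a weight leaves the null sets unchanged. With $d^2/2$ replaced by the common measure of the triangles, the same proof establishes Theorem 1 for these weighted hypervolume indicators [11].

## 7 Conclusions

We have given a self-contained proof of Brockhoff's characterization of optimal μ-distributions on linear bi-objective fronts, including uniqueness, for all μ ≥ 2 and all reference points that allow a positive hypervolume. In normalized coordinates, one shifts the line of the front upward by the amount $d$ for which its intersection with the reference box has width $\mu d$. The optimal points are those whose dominated triangles tile this intersection. The regions that were previously treated separately differ only in which sides of the box the line meets, and the proof never needs to know which sides these are.

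## References

[1] A. Auger, J. Bader, D. Brockhoff, and E. Zitzler. Theory of the Hypervolume Indicator: Optimal μ-Distributions and the Choice of the Reference Point. In *Foundations of Genetic Algorithms (FOGA 2009)*, pages 87–102. ACM, 2009.

[2] N. Beume, C. M. Fonseca, M. López-Ibáñez, L. Paquete, and J. Vahrenhold. On the Complexity of Computing the Hypervolume Indicator. Technical Report CI-235/07, University of Dortmund, 2007.

[3] N. Beume, B. Naujoks, and M. Emmerich. SMS-EMOA: Multiobjective Selection Based on Dominated Hypervolume. *Eur. J. Oper. Res.*, 181:1653–1669, 2007.

[4] D. Brockhoff. Optimal μ-Distributions for the Hypervolume Indicator for Problems With Linear Bi-Objective Fronts: Exact and Exhaustive Results. In *Simulated Evolution and Learning (SEAL 2010)*. Springer, 2010. Numbering follows the corrected author version.

[5] M. T. M. Emmerich. The Magnitude of Dominated Sets: A Pareto Compliant Indicator Grounded in Metric Geometry. arXiv:2604.18147, 2026.

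[6] M. Emmerich, A. Deutz, and N. Beume. Gradient-Based/Evolutionary Relay Hybrid for Computing Pareto Front Approximations Maximizing the S-Metric. In *Hybrid Metaheuristics*, pages 140–156. Springer, 2007.

[7] M. Fleischer. The Measure of Pareto Optima. Applications to Multi-Objective Metaheuristics. In *Evolutionary Multi-Criterion Optimization (EMO 2003)*, volume 2632 of *LNCS*, pages 519–533. Springer, 2003.

[8] T. Friedrich, F. Neumann, and C. Thyssen. Multiplicative Approximations, Optimal Hypervolume Distributions, and the Choice of the Reference Point. *Evol. Comput.*, 23(1), 2015. arXiv:1309.3816.

[9] H. Ishibuchi, R. Imada, Y. Setoguchi, and Y. Nojima. How to Specify a Reference Point in Hypervolume Calculation for Fair Performance Comparison. *Evol. Comput.*, 26(3), 2018.

[10] K. Shang, H. Ishibuchi, W. Chen, Y. Nan, and W. Liao. Hypervolume-Optimal μ-Distributions on Line/Plane-based Pareto Fronts in Three Dimensions. arXiv:2104.09736, 2021.

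[11] E. Zitzler, D. Brockhoff, and L. Thiele. The Hypervolume Indicator Revisited: On the Design of Pareto-compliant Indicators Via Weighted Integration. In *Evolutionary Multi-Criterion Optimization (EMO 2007)*, volume 4403 of *LNCS*. Springer, 2007.

[12] E. Zitzler and L. Thiele. Multiobjective Optimization Using Evolutionary Algorithms – A Comparative Case Study. In *Parallel Problem Solving from Nature (PPSN V)*, pages 292–301, 1998.
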